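\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\Large\bf Unified Systems of FB-SPDEs with Jumps: An Exact Well-Posedness Criterion for Quadratic Increment Conditions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Dai's unified system of coupled forward-backward stochastic partial differential equations (FB-SPDEs) with L\'evy jumps. Lipschitz conditions alone do not make it well posed: the uniqueness asserted under them fails on every time interval. We work in the Hilbert scale of an operator $\Lambda$ of any order and consider any list of constant-coefficient quadratic inequalities for the increments of the coefficients. The list must be concave in those increments, imply a Lipschitz bound, and allow a linear reference system without forward noise. First, if the list implies an inequality that passes a matrix Riccati test, then every nonlinear random system satisfying it has a unique adapted solution on every horizon. The coupling may be of top order. Second, this condition is necessary, provided that the spectrum of $\Lambda$ is asymptotically dense on a logarithmic scale and each noise channel contains a Brownian motion or jumps of infinite activity. If it fails, then on every horizon some affine, possibly nonlocal, system satisfying the list has no solution or more than one. Third, we treat lower-order terms and smoothness, and we compute the admissible Lipschitz constants explicitly for perturbations of two heat-type equations.
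\end{abstract}

\section{Introduction}

We study the adapted 4-tuple solution $(U,V,\bar V,\tilde V)$ of the coupled FB-SPDEs
\begin{equation}\label{sys}
\left\{\begin{aligned}
U(t)&=G+\int_0^t\mathcal L\,ds+\int_0^t\mathcal J\,dW(s)+\int_0^t\!\!\int\mathcal I\,\tilde N(ds,dz),\\
V(t)&=H+\int_t^T\bar{\mathcal L}\,ds+\int_t^T\bar{\mathcal J}\,dW(s)+\int_t^T\!\!\int\bar{\mathcal I}\,\tilde N(ds,dz).
\end{aligned}\right.
\end{equation}
Here $U$ and $V$ are random fields on a domain $D$ with $r$ and $q$ components. Each of the six coefficients may depend nonlinearly on all four unknowns and on their spatial derivatives. The main theorem of Dai~\cite[Theorem 2.1]{dai} asserts that \eqref{sys} has a unique smooth solution for every $T$, under an infinite sequence of Lipschitz and growth conditions with arbitrary constants. That statement cannot be strengthened as it stands, because it is false. Subsection~\ref{examples} gives a counterexample for every $T>0$. We therefore ask which hypotheses do yield existence and uniqueness, and we have three aims.

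The first aim is a well-posedness theorem that keeps the nonlinearity, the arbitrary order, the jumps and the arbitrary horizon. We measure regularity by a self-adjoint operator $\Lambda$, for instance $(1-\Delta)^{m/2}$. The hypothesis is a list of constant-coefficient quadratic inequalities for the increments of the coefficients, admissible in the sense of Definition~\ref{adm}. We prove that the list guarantees well-posedness on every horizon if it implies an inequality that is \emph{coercive} on deterministic paths in $\R^{r+q}$. Coercivity is decided by a symmetric matrix Riccati equation. The terminal value $H$ may depend on $U(T)$.

In finite dimensions, Antonelli~\cite{ant} proved short-time solvability and showed that it can fail on long intervals. Arbitrary horizons are reached by monotonicity (Hu and Peng~\cite{hp}, Peng and Wu~\cite{pw}), by weak coupling (Pardoux and Tang~\cite{pt}), and by the bridges of Yong~\cite{y97}. Feng and Garry~\cite{fg} give a recent version with jumps. For FB-SPDEs, the closest works are Yin~\cite{yin} and Molla and Qiu~\cite{mq}, which treat second-order Brownian systems. In \cite{mq} the principal parts are Laplacians, the coupling is of lower order and possibly nonlocal, and a smallness condition involves $T$. Yong~\cite{y15} uses Lyapunov operators for deterministic forward-backward evolution equations, and Meng and Zhang~\cite{mz} treat backward SPDEs with jumps. Our proof of sufficiency is the continuation method of \cite{hp,y97}, with a bridge of the form $Q((T-t)\Lambda^2)$.

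The second aim, and the main contribution, is the converse. Assume that the spectrum of $\Lambda$ satisfies the density condition \eqref{spec} and that each noise channel contains a Brownian motion or infinitely many jumps. If an admissible list guarantees existence and uniqueness on even one interval, however short, then it implies a coercive inequality. Within this family of hypotheses, therefore, our sufficient condition cannot be weakened. The converse concerns the whole class of systems satisfying the list, and this class contains nonlocal operators.

Necessary and sufficient conditions are known for some linear finite-dimensional equations (Yong~\cite{y99}, Ma et al.~\cite{mwzz}). We know of none for classes of nonlinear coupled FB-SPDEs. The idea of deriving a quadratic certificate by convex separation comes from robust control; see Megretski and Treil~\cite{mt}, Shamma~\cite{sha}, and, for stochastic perturbations, Hinrichsen and Pritchard~\cite{hpr}. In \cite{mt,sha} the constraints are integrated in time, and convexity comes from time shifts. Our constraints must hold at each $(t,\omega)$, and the terminal condition rules out time shifts. We average over dilations instead, and we use martingales of deterministic modulus to control each sample path. The compression argument in Lemma~\ref{models} is borrowed from matrix convexity~\cite{ew}.

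The third aim is to apply the criterion. We add lower-order terms of any size on short intervals, and we obtain smooth solutions under a sequence of conditions whose lower-order constants are arbitrary. For perturbations of two heat-type equations we reduce the criterion to two algebraic inequalities in the 24 Lipschitz constants. Unlike \cite{dai}, we use Hilbert norms rather than uniform norms, and our terminal time is always deterministic.

Section~\ref{main} contains the setting, the theorems and the examples. The proofs occupy Sections~\ref{proof1} and~\ref{proof2}.

\section{The Unified System under Quadratic Increment Conditions}\label{main}

Let $W$ be a $d$-dimensional Brownian motion, and let $\tilde N_1,\dots,\tilde N_h$ be compensated Poisson random measures with nonzero L\'evy measures $\nu_i$. They are mutually independent. The filtration is the augmented one generated by them and by an independent initial $\sigma$-algebra.

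Divide these $d+h$ sources of noise into $J\ge1$ nonempty groups, called \emph{channels}. Let $K_j$ be the direct sum of one copy of $\R$ for each Brownian motion and of $L^2(\nu_i)$ for each Poisson measure in channel $j$. A channel is \emph{diffuse} if it contains a Brownian motion or an infinite L\'evy measure. Taking $J=2$ lets the hypotheses distinguish diffusion from jumps. With $J=1$ and $d\ge1$, the channel is diffuse whatever the $\nu_i$ are.

Let $\cH$ be a real, separable, infinite-dimensional Hilbert space of functions on $D$. Complex systems are covered by doubling $r$ and $q$. Let $\Lambda\ge1$ be self-adjoint on $\cH$, and let $\mathcal V_s$ be the associated scale, with norms $\|u\|_s=\|\Lambda^su\|$. For the converse we assume:
\begin{equation}\label{spec}
\text{for each $\delta>0$, the spectrum of $\Lambda$ meets $[\lambda,(1+\delta)\lambda]$ for all large $\lambda$.}
\end{equation}
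This holds for $\Lambda=(1-\Delta)^{m/2}$, $m>0$, on $\R^p$. By Weyl's law it also holds on a closed manifold, and on a bounded domain with the Dirichlet Laplacian.

Put $\cH_0=\cH$ and $\cH_j=\cH\otimes K_j$. We write $\int g\,dM^j$ for the integral of a predictable $\cH_j$-valued process against the noise in channel $j$. Every square-integrable martingale is its initial value plus a sum of such integrals \cite[Section 5.3]{app}.

\subsection{The System and Its Well-Posedness}

Let $n=r+q$, $X=(U,V)$ and $Z=(Z_1,\dots,Z_J)$. Define $\Pi(u,v)=v$, so that $\Pi^\top z=(0,z)$. We call
\[
y=(\Lambda X,Z_1,\dots,Z_J)\in\cH_0^n\times\prod_{j=1}^J\cH_j^q,\qquad
b=(b_0,\dots,b_J)\in\prod_{j=0}^J\cH_j^n
\]
the \emph{input} and the \emph{output}. Let $\cU$ be the Hilbert space of adapted pairs $(X,Z)$ such that
\[
dX=\Lambda b_0\,dt+\sum_{j=1}^Jb_j\,dM^j,\qquad
\|(X,Z)\|_{\cU}^2=E\|X(0)\|^2+E\int_0^T(\|y\|^2+\|b\|^2)\,dt<\infty,
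\]
where $y$ and $b$ are taken in predictable versions. By It\^o's formula \cite{gk}, $X$ is c\`adl\`ag in $\cH^n$ and $E\|X(t)\|^2\le\|(X,Z)\|_{\cU}^2$.

A \emph{system} is a pair $(\Phi,H)$. Here $\Phi(t,\omega,\cdot)$ is a predictable map from inputs to outputs, and $H(\omega,\cdot):\cH^r\to\cH^q$ is $\mathcal F_T$-measurable. Their values at zero are square integrable. Given $G\in L^2(\mathcal F_0;\cH^r)$, a \emph{solution} is an element of $\cU$ with
\begin{equation}\label{res}
\cT(X,Z):=\big(U(0),\ V(T)-H(U(T)),\ b-\Phi(y)\big)=(G,0,0).
\end{equation}
The map $\cT$ takes values in the corresponding product of $L^2$ spaces. For $J=2$, equation \eqref{res} is \eqref{sys} with
\[
Z=(\bar V,\tilde V),\qquad \Lambda\Phi_0=(\mathcal L,-\bar{\mathcal L}),\qquad
\Phi_1=(\mathcal J,-\bar{\mathcal J}),\qquad\Phi_2=(\mathcal I,-\bar{\mathcal I}).
\]

Let $\Gamma_j(y,b)$ be the Gram matrix of the components of $(y_j,b_j)$ in $\cH_j$, and let $\Gamma=(\Gamma_0,\dots,\Gamma_J)$. A \emph{form} is a tuple $c=(c_0,\dots,c_J)$ of real symmetric matrices of the same sizes, with value
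\[
c(y,b)=\sum_{j=0}^J\operatorname{tr}\big(c_j\Gamma_j(y,b)\big).
\]
On numerical vectors, $c_j(\cdot,\cdot)$ denotes the quadratic form of $c_j$. A \emph{terminal form} $c_T$ is a symmetric $n\times n$ matrix, evaluated in the same way on $\cH^r\times\cH^q$.

From now on $\Delta$ denotes a difference. We say that $\Phi$ \emph{obeys} $c$ if $c(\Delta y,\Delta\Phi)\ge0$ for all $(t,\omega)$ and all pairs of inputs. Likewise, $H$ obeys $c_T$ if $c_T(\Delta U,\Delta H)\ge0$.

\begin{definition}\label{adm}
A list consists of a set $\cQ$ of forms and a set $\cQ_T$ of terminal forms, both possibly infinite. Its members are the systems that obey all of these forms. The list is admissible if the following hold.
\begin{enumerate}
\item[{\rm(A1)}] Each form is concave in the output: $c(0,b)\le0$ and $c_T(0,v)\le0$.
\item[{\rm(A2)}] For some $L$, the inequalities $c(y,b)\ge0$, $c\in\cQ$, imply $\|b\|\le L\|y\|$, and the terminal inequalities imply $\|v\|\le L\|u\|$.
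\item[{\rm(A3)}] For some $n\times n$ matrix $A$, the reference system
\[
\Phi^0y=(Ay_0,\Pi^\top y_1,\dots,\Pi^\top y_J),\qquad H=0,
\]
is a member.
\end{enumerate}
\end{definition}

Lipschitz bounds are given by concave forms. So are the top-order versions of the monotonicity conditions of \cite{hp,pw} and of Krylov and Rozovskii~\cite{kr}. A bound by a sum of norms is an infinite family of such forms.

We say that a list is of \emph{Lipschitz type} if $\cQ$ consists of finitely many forms
\begin{equation}\label{lip}
c^i(y,b)=\|F^iy\|^2-\|E^i(b-By)\|^2,\qquad i=1,\dots,k,
\end{equation}
and $\cQ_T$ has the same shape. Here $B,E^i,F^i$ act by constant matrices in each channel, and $b\mapsto(E^1b,\dots,E^kb)$ is bijective.

\begin{definition}
A test path is a triple $(j,z,\xi)$ with $1\le j\le J$, $z\in\R^q$ and $\xi\in C^1([0,\tau];\R^n)$ for some $\tau>0$. Its energy is
\[
\mathcal E=|z|^2+|\xi(0)|^2+\int_0^\tau(|\xi|^2+|\xi'|^2)\,d\theta+|\xi(\tau)|^2.
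\]
A pair $(c,c_T)$ is coercive if there is $\eps>0$ such that all test paths satisfy
\begin{equation}\label{coer}
c_j(z,\xi(0))+\int_0^\tau c_0(\xi,\xi')\,d\theta+c_T(\xi(\tau))\le-\eps\mathcal E.
\end{equation}
\end{definition}

By Lemma~\ref{riccati}, coercivity is equivalent to the following \emph{Riccati test}. One can write
\[
c_0(\xi,\beta)=\ip{S\xi}{\xi}-\ip{R(\beta-B_0\xi)}{\beta-B_0\xi}
\]
with $S,R$ symmetric and $R>0$, and for some $\eps>0$ the solution of
\begin{equation}\label{ric}
\dot Q=QB_0+B_0^\top Q+QR^{-1}Q+S+\eps I,\qquad Q(0)=c_T,
\end{equation}
exists and is bounded on $[0,\infty)$, with
\begin{equation}\label{noise}
\ip{Q(\tau)\xi}{\xi}+c_j(z,\xi)\le-\eps(|z|^2+|\xi|^2)\quad\text{for all }\tau,z,\xi\text{ and }j\ge1.
\end{equation}

\begin{theorem}\label{thm1}
For an admissible list, consider the following statements.
\begin{enumerate}
\item[{\rm(a)}] There is a coercive pair $(c,c_T)$ that every member obeys.
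\item[{\rm(b)}] For every $T>0$, every member and every $G$, there is exactly one solution. Moreover, any two elements of $\cU$ satisfy
\begin{equation}\label{stab}
\|\Delta(X,Z)\|_{\cU}\le C\|\Delta\cT\|,
\end{equation}
where $C$ depends only on the list.
\item[{\rm(c)}] For some $T>0$, every affine member has exactly one solution with $G=0$.
\end{enumerate}
Then the following claims hold.
\begin{enumerate}
\item {\rm(a)} implies {\rm(b)}, and {\rm(b)} implies {\rm(c)}.
\item If \eqref{spec} holds and every channel is diffuse, the three statements are equivalent.
\item Statement {\rm(a)} depends only on the matrices in the list. For a list of Lipschitz type, it holds if and only if some nonnegative combination of $\cQ$ and some nonnegative combination of $\cQ_T$ make a coercive pair.
\end{enumerate}
\end{theorem}

Claim 2 reflects the unboundedness of $\Lambda$. If $\Lambda$ is bounded, any Lipschitz perturbation of the reference drift is harmless on a short interval. Section~\ref{proof1} contains the proof of the theorem.

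\subsection{Lower-Order Terms and Smooth Solutions}

Let $\cU_s$ be the space $\cU$ built on $\mathcal V_s$ in place of $\cH$.

\begin{theorem}\label{thm2}
Suppose that an admissible list satisfies {\rm(a)}.
\begin{enumerate}
\item For $K\ge0$ and $0<\eta\le1$ there is $T_0>0$ with the following property. If $T\le T_0$, existence and uniqueness persist when we add to a member any predictable $\Psi$ with $\Psi(0)$ square integrable and
\[
\|\Delta\Psi_0\|_\eta\le K\|\Delta y\|,\qquad \|\Delta\Psi_j\|\le K\|\Delta X\|_{1-\eta}\quad(j\ge1).
\]
\item There is $\delta>0$, depending only on the list, with the following property. Let $(\Phi,H)$ be a member, or a system as in claim 1 with $T\le T_0$. Let $s>0$ and $E\|G\|_s^2<\infty$. Suppose that, on $\mathcal V_s$-valued arguments, $(\Phi,H)$ is the sum of a member built on $\mathcal V_s$ and a remainder $(\Psi^s,\Theta^s)$ that vanishes at zero and satisfies
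\[
\|\Delta\Psi^s\|_s\le\delta\|\Delta y\|_s+K_s\|\Delta y\|,\qquad
\|\Delta\Theta^s\|_s\le\delta\|\Delta U\|_s+K_s\|\Delta U\|
\]
for some finite $K_s$. Then the solution belongs to $\cU_s$.
\end{enumerate}
\end{theorem}

The constants $K_s$ may grow arbitrarily fast, and the time interval does not depend on $s$. So if claim 2 applies for all $s$ and $\mathcal V_s$ is a Sobolev scale, the solution is $C^\infty$ in space.

\subsection{Explicit Thresholds}

Take $A=\operatorname{diag}(-I_r,I_q)$, and let $H$ be independent of $U$, that is, $\cQ_T=\{-|v|^2\}$. In the notation of \eqref{sys}, put
\[
\varrho=\big(\|\Delta U\|_1,\|\Delta V\|_1,\|\Delta\bar V\|,\|\Delta\tilde V\|\big),
\]
and measure the six coefficients by
\begin{align*}
d_1&=\|\Delta(\mathcal L+\Lambda^2U)\|_{-1},&d_2&=\|\Delta\mathcal J\|,&d_3&=\|\Delta\mathcal I\|,\\
d_4&=\|\Delta(\bar{\mathcal L}+\Lambda^2V)\|_{-1},&d_5&=\|\Delta(\bar{\mathcal J}+\bar V)\|,&d_6&=\|\Delta(\bar{\mathcal I}+\tilde V)\|.
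\end{align*}

\begin{theorem}\label{thm3}
\begin{enumerate}
\item Let $J=2$, with one Brownian channel and one jump channel. Let $\ell_i(\varrho)=(\sum_{k=1}^4K_{ik}\varrho_k^2)^{1/2}$ with $K_{ik}\ge0$. The list $d_i\le\ell_i(\varrho)$, $1\le i\le6$, satisfies {\rm(a)} if and only if $\varrho=0$ is the only point of $[0,\infty)^4$ at which
\begin{equation}\label{expl}
2\varrho_1^2\le2\varrho_1\ell_1+\ell_2^2+\ell_3^2,\qquad
2\varrho_2^2+(\varrho_3-\ell_5)_+^2+(\varrho_4-\ell_6)_+^2\le2\varrho_2\ell_4.
\end{equation}
\item Let $J=1$. The single condition $\sum_id_i^2\le K^2|\varrho|^2$ satisfies {\rm(a)} if and only if $K^2<(\sqrt5-1)/2$.
\end{enumerate}
\end{theorem}

These conditions always give well-posedness on every horizon. Under the assumptions of claim 2 of Theorem~\ref{thm1}, they are also necessary on each horizon.

For instance, let $D=\R$ and $\Lambda^2=1+(-\partial_x^2)^m$, and give $\cH$ the norm $\|\Lambda u\|_{L^2}$. Then the theorem covers the fully nonlinear drift
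\[
\mathcal L=-\Lambda^2U+F(t,\omega,x,\partial_x^{2m}U,\partial_x^{2m}V,\partial_x^m\bar V,\partial_x^m\tilde V),
\]
and a pointwise Lipschitz bound on $F$ supplies the constants $K_{1k}$. With $\cH=L^2(\R)$, it covers drifts in divergence form together with diffusion and jump coefficients that are nonlinear in derivatives of order $m$.

\subsection{Illustrative Examples}\label{examples}

\begin{itemize}\item{\bf Lipschitz conditions alone do not give uniqueness}\end{itemize}

Let $r=q=1$, $G=H=0$, and
\[
\mathcal L=\partial_xV,\quad\bar{\mathcal L}=-\partial_xU,\quad\mathcal J=\mathcal I=0,\quad
\bar{\mathcal J}=-\bar V,\quad\bar{\mathcal I}=-\tilde V.
\]
These constant-coefficient operators satisfy the hypotheses of \cite[Theorem 2.1]{dai}. For any $T>0$ put $\kappa=\pi/(2T)$. Besides zero, the system has the solution
\[
U=\sin\kappa t\,\cos\kappa x,\qquad V=\cos\kappa t\,\sin\kappa x,\qquad\bar V=\tilde V=0.
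\]
Its $k$th spatial derivatives are bounded by $\kappa^k$, so it lies in the solution space of \cite{dai}. One may take $D=[0,1]$. One may also take a circle of length $4T$, so the failure is not caused by a missing boundary condition.

\begin{itemize}\item{\bf A well-posed class without constant monotonicity}\end{itemize}

Let $U$ and $V$ be complex scalars, and put
\[
\alpha=\tfrac12+i,\qquad\gamma=1+i,\qquad
A=\begin{pmatrix}\alpha&1\\ \gamma^2-\alpha^2&-\alpha\end{pmatrix}.
\]
Since $\operatorname{Re}\alpha>0$, each equation alone is ill posed. The vector $\xi=(u,v)=(1,1-\alpha)$ satisfies $A\xi=(u,-v)$. Hence $\ip{Q\xi}{A\xi}\ge0$ for every constant symmetric $Q$ with diagonal blocks $Q_{11}\ge0\ge Q_{22}$. No strict monotonicity condition based on such a matrix can hold.

Nevertheless, the pair $c=K^2\|y\|^2-\|b-\Phi^0y\|^2$, $c_T=-|v|^2$ is coercive for small $K>0$. To see this, let $g(\sigma)=\cosh\gamma\sigma-(\alpha/\gamma)\sinh\gamma\sigma$. A real zero of $g$ would satisfy $e^{2\gamma\sigma}=-3-4i$. This forces $2\sigma=\log5\in(0,\pi)$, and then the left side has positive imaginary part. So $a=-g'/g$ is bounded on $[0,\infty)$, and it tends to $-\gamma$.

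For a test path $\xi=(u,v)$, set $\phi=\xi'-A\xi$ and $w=v-(a-\alpha)u$, with $a$ evaluated at $\tau-\theta$. Then
\[
u'=au+w+\phi_1,\qquad w'=-aw+\phi_2-(a-\alpha)\phi_1,\qquad w(\tau)=v(\tau).
\]
The second equation is exponentially stable backward and the first is exponentially stable forward, uniformly in $\tau$. Thus
\[
\mathcal E\le C\Big(|u(0)|^2+|v(0)-z|^2+\int_0^\tau|\phi|^2d\theta+|v(\tau)|^2\Big),
\]
which gives \eqref{coer} when $K^2<1/C$.

\section{Proof of Theorem~\ref{thm1}}\label{proof1}

We use five lemmas. The first three give sufficiency and the last two give necessity.

\subsection{The Lemmas}

The first lemma is the classical link between quadratic functionals and Riccati equations; compare Willems~\cite{wil}.

\begin{lemma}\label{riccati}
A pair $(c,c_T)$ is coercive if and only if it passes the Riccati test.
\end{lemma}
\begin{proof}
Completing the square shows that a solution of \eqref{ric} satisfies
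\begin{equation}\label{square}
-\ip{\dot Q\xi}{\xi}+2\ip{Q\xi}{\beta}+c_0(\xi,\beta)+\eps|\xi|^2
=-\big|R^{1/2}(\beta-B_0\xi)-R^{-1/2}Q\xi\big|^2.
\end{equation}
Integrate this along a path, with $\beta=\xi'$ and $Q=Q(\tau-\theta)$. As long as $Q$ exists on $[0,\tau]$, we obtain
\begin{equation}\label{value}
\ip{Q(\tau)a}{a}=\max_{\xi(0)=a}\Big\{\int_0^\tau\big(c_0(\xi,\xi')+\eps|\xi|^2\big)d\theta+c_T(\xi(\tau))\Big\}.
\end{equation}

Assume \eqref{coer}. The paths $\xi=\tau\sin(\pi\theta/\tau)\beta$, with $z=0$ and $\tau\to0$, give $c_0(0,\beta)\le-\eps|\beta|^2$. So $c_0$ has the required representation. On the maximal interval of existence, \eqref{value} and \eqref{coer} give \eqref{noise}, and hence an upper bound for $Q$. The path $e^{-\theta}a$ in \eqref{value} gives a lower bound independent of $\tau$. Thus $Q$ is global and bounded.

Conversely, assume the test. By \eqref{square} and \eqref{noise}, the left side of \eqref{coer} is at most
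\[
-\eps\Big(|z|^2+|\xi(0)|^2+\int_0^\tau|\xi|^2d\theta\Big)-\int_0^\tau\big|R^{1/2}(\xi'-B_0\xi)-R^{-1/2}Q\xi\big|^2d\theta.
\]
Since $Q$ is bounded, these terms control $\int|\xi'|^2$. They then control $\mathcal E$, because
\begin{equation}\label{trace}
|\xi(\tau)|^2\le|\xi(0)|^2+\int_0^\tau(|\xi|^2+|\xi'|^2)\,d\theta.
\end{equation}
\end{proof}

\begin{lemma}\label{apriori}
Assume {\rm(a)}. Take a member $(\Phi,H)$, two elements of $\cU$, and $\eta\in[0,1]$. Suppose that $\Delta b-\Delta\Phi=f+(e,0,\dots,0)$, and put
\begin{align*}
\cN^2&=\sup_tE\|\Delta X(t)\|^2+E\int_0^T\|\Delta y\|^2dt,\\
\cR^2&=E\|\Delta U(0)\|^2+E\|\Delta V(T)-\Delta H\|^2+E\int_0^T\big(\|f\|^2+T^\eta\|e\|_\eta^2\big)dt.
\end{align*}
Then $\cN\le C\cR$, where $C$ depends only on $L$ and the coercive pair.
\end{lemma}
\begin{proof}
Interpolation and H\"older's inequality give
\begin{equation}\label{interp}
E\int_0^T\|\Delta X\|_{1-\eta}^2\,dt\le T^\eta\cN^2.
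\end{equation}
Let $Q$ be given by Lemma~\ref{riccati}. By \eqref{ric}, $\dot Q$ is also bounded. Define the bounded operators $Q_t=Q((T-t)\Lambda^2)$ and $\dot Q_t=\dot Q((T-t)\Lambda^2)$, and put
\[
\mathcal G_t(y,b)=-\ip{\dot Q_ty_0}{y_0}+2\ip{Q_ty_0}{b_0}+\sum_{j\ge1}\ip{Q_tb_j}{b_j}.
\]
Apply It\^o's formula on a bounded spectral band of $\Lambda$, and let the band increase. This gives
\begin{equation}\label{ito}
E\ip{Q_t\Delta X(t)}{\Delta X(t)}\Big|_{t=0}^{t=T}=E\int_0^T\mathcal G_t(\Delta y,\Delta b)\,dt.
\end{equation}
By \eqref{square}, \eqref{noise} and the spectral theorem,
\[
\mathcal G_t(\Delta y,\Delta\Phi)\le-c(\Delta y,\Delta\Phi)-\eps\|\Delta y\|^2\le-\eps\|\Delta y\|^2.
\]
Hence, by (A2) and \eqref{interp}, the right side of \eqref{ito} is at most
\[
-\eps E\int_0^T\|\Delta y\|^2dt+C\cR(\cN+\cR).
\]

At $t=T$ we have $Q_t=c_T$, and $H$ obeys $c_T$. So the terminal term in \eqref{ito} is at least $-C\cR(\cN+\cR)$. Since $\Phi^0$ obeys $c$, we have $c_1(z,\Pi^\top z)\ge0$. Then \eqref{noise} gives $\Pi Q\Pi^\top\le-\eps I$, so the value at $t=0$ is at most $-\frac\eps2E\|\Delta V(0)\|^2+C\cR^2$. Together these bounds give
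\[
E\|\Delta X(0)\|^2+E\int_0^T\|\Delta y\|^2dt\le C\cR(\cN+\cR).
\]
It\^o's formula for $\|\Delta X\|^2$, with (A2) and \eqref{interp}, gives the same bound for $\sup_tE\|\Delta X(t)\|^2$. Thus $\cN^2\le C\cR(\cN+\cR)$, and the lemma follows.
\end{proof}

Taking $e=0$ and using $\|\Delta b\|\le L\|\Delta y\|+\|f\|$, we obtain \eqref{stab}. The next lemma follows the method of \cite{y99}.

\begin{lemma}\label{reference}
Under {\rm(a)}, the map $\cT$ of the reference system is bijective.
\end{lemma}
\begin{proof}
Suppose that $\Pi e^{\tau A}\Pi^\top z=0$ with $\tau>0$. The reference system obeys $(c,c_T)$, so all three terms on the left of \eqref{coer} are nonnegative on the test path $(1,z,e^{\theta A}\Pi^\top z)$. Hence $z=0$. Thus $\Pi e^{\tau A}\Pi^\top$ is invertible for all $\tau\ge0$.

By \eqref{stab}, the linear map $\cT$ is injective and has closed range. It therefore suffices to solve $\cT(X,Z)=(G,g,f)$ for data in a bounded spectral band. On this band put $P(t)=\Pi e^{(T-t)A\Lambda^2}$. Then $P(t)\Pi^\top$ has a uniformly bounded inverse. For given $V(0)$ and $Z$, let $X$ solve the forward equation
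\[
dX=(A\Lambda^2X+\Lambda f_0)\,dt+\sum_j(\Pi^\top Z_j+f_j)\,dM^j,\qquad X(0)=(G,V(0)).
\]
The condition $V(T)=g$ becomes
\[
g-\int_0^TP\Lambda f_0\,dt=P(0)X(0)+\sum_j\int_0^TP(\Pi^\top Z_j+f_j)\,dM^j.
\]
Apply martingale representation to the left side and invert $P\Pi^\top$. This determines $V(0)$ and $Z$.
\end{proof}

For the converse we reduce the list to finite dimensions. A \emph{model} of size $N$ is a linear map $\Psi$ from inputs to outputs that obeys $\cQ$ when every $\cH_j$ is replaced by $\R^N$. Let $\cK$ be the closure of the set of all $\Gamma(a,\Psi a)$, over all models $\Psi$ and inputs $a$. For a family $O$ of linear isometries $O_j:\R^N\to\cH_j$, acting componentwise, put
\[
\Psi^O=O\Psi O^*+\Phi^0(I-OO^*).
\]
Define terminal models and $\cK_T$ in the same way from $\cQ_T$, with $0$ in place of $\Phi^0$. On tuples of symmetric matrices, $|\cdot|$ denotes the sum of the trace norms.

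\begin{lemma}\label{models}
For an admissible list the following claims hold, together with their terminal counterparts.
\begin{enumerate}
\item $\cK$ is a closed convex cone, and each $\Psi^O$ obeys $\cQ$.
\item Every member satisfies $\Gamma(\Delta y,\Delta\Phi)\in\cK$.
\item Given $\Gamma^*\in\cK$ and $\eps>0$, there are $\delta>0$ and a model $\Psi$, of some size $N$, with the following property. Whenever $|\Gamma(y,b)-\Gamma^*|<\delta$, some $O$ satisfies $\|b-\Psi^Oy\|<\eps$. The range of $O_j$ can be placed in any closed subspace of dimension at least $N$ that contains the components of $(y_j,b_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gram matrices add over orthogonal decompositions of the spaces $\cH_j$. Hence direct sums of models are models, and $\Psi^O$ obeys $\cQ$ by (A3). Scaling $a$ shows that $\cK$ is a cone. This proves claim 1.

For claim 2, fix $(t,\omega)$ and inputs $y$ and $y+\Delta y$. Choose $O$ whose ranges contain the components of $\Delta y$ and $\Delta\Phi$, and put $F(a)=O^*\Phi(y+Oa)$. For any $a$ and $b$, (A1) gives
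\[
c(Oa,b)=c(a,O^*b)+c(0,(I-OO^*)b)\le c(a,O^*b).
\]
So the Lipschitz map $F$ obeys $\cQ$. By (A1) again, the set
\[
\mathcal S(a)=\{b:\ c(a,b)\ge0\text{ for all }c\in\cQ\}
\]
is closed and convex. It contains all difference quotients of $F$ in the direction $a$. Therefore it contains $DF_\kappa(a')a$ for every mollification $F_\kappa$ of $F$ and every point $a'$. With $a^*=O^*\Delta y$, it follows that
\[
\Psi_\kappa=\int_0^1DF_\kappa(\theta a^*)\,d\theta
\]
is a model. As $\kappa\to0$, $\Psi_\kappa a^*$ tends to $F(a^*)-F(0)=O^*\Delta\Phi$. This proves claim 2.

For claim 3, choose $\Psi$ and $a$ with $|\Gamma(a,\Psi a)-\Gamma^*|<\delta$. Adding copies of $\Phi^0$, we may assume $N\ge2n$. A tuple of $k\le2n$ vectors with Gram matrix $\Gamma$, viewed as a linear map on $\R^k$, is an isometry composed with $\Gamma^{1/2}$. In each channel, choose $O_j$ to carry the isometry of $(a,\Psi a)$ to that of $(y,b)$. Then the distance from $(y,b)$ to $(Oa,O\Psi a)$ equals the Hilbert--Schmidt distance between the square roots of their Gram matrices. This tends to zero with $\delta$. Finally,
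\[
\|b-\Psi^Oy\|\le\|b-O\Psi a\|+L\|y-Oa\|.
\]
\end{proof}

To a test path $(j,z,\xi)$ we attach the Gram data
\[
\Gamma_0=\int_0^\tau(\xi,\xi')^{\otimes2}d\theta,\qquad\Gamma_j=(z,\xi(0))^{\otimes2},\qquad\Gamma_T=\xi(\tau)^{\otimes2},
\]
with zero in the other channels. The total trace is $\mathcal E$, and the left side of \eqref{coer} is a linear function of these data. Let $\cC$ be the closed convex hull of the data of all test paths with $\mathcal E=1$. It is compact. By \eqref{trace},
\begin{equation}\label{half}
\sum_{j=0}^J\operatorname{tr}\Gamma_j\ge\tfrac12\qquad\text{for }(\Gamma,\Gamma_T)\in\cC.
\end{equation}

The data in $\cC$ are integrals over time. The next lemma reproduces them at each instant of a window that is long on a logarithmic scale, and on almost every sample path.

\begin{lemma}\label{cascade}
Assume \eqref{spec} and that every channel is diffuse. Let $T>0$, $(\Gamma^*,\Gamma_T^*)\in\cC$ and $\delta>0$. There is a constant $C_\delta$ such that, for every $\lambda>1/T$, we can find
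\begin{itemize}
\item a number $\ell\ge\lambda$ and a compact interval $I\subset(T-1/\lambda,T)$,
\item a pair $(X,Z)\in\cU$ with $X(0)=0$ and with spectral support in a compact subset of $(\lambda,\infty)$,
\end{itemize}
for which, almost surely,
\begin{gather}
|(T-t)\Gamma(y(t),b(t))-\Gamma^*|<\delta\quad(t\in I),\qquad
|\ell^{-1}\Gamma(X(T))-\Gamma_T^*|<\delta,\label{cas1}\\
\Big|\int_I\frac{dt}{T-t}-\ell\Big|\le C_\delta,\qquad
\int_{[0,T]\setminus I}(\|y\|^2+\|b\|^2)\,dt\le C_\delta.\label{cas2}
\end{gather}
Here $\Gamma(X(T))$ is the Gram matrix of the components of $X(T)$.
\end{lemma}
\begin{proof}
\emph{Step 1: profiles.} Choose test paths $(j_a,z_a,\xi_a)$ of lengths $\tau_a$, $1\le a\le k$, whose Gram data sum to within $\delta/4$ of $(\Gamma^*,\Gamma_T^*)$. Put $\psi_a(\sigma)=\xi_a(\tau_a-\sigma)$, and extend it to a compactly supported $C^1$ function on $[0,\infty)$. For small $\kappa>0$, let $\rho_a$ be a nonincreasing $C^1$ function equal to $1$ on $[0,\tau_a]$ and to $\kappa$ on $[\tau_a+\kappa,\infty)$.

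Let $\gamma_a(\sigma)$ be the tuple with entries
\[
\rho_a\,(\psi_a,-\psi_a')^{\otimes2}\ \text{ in channel }0,\qquad
|\rho_a'|\,(z_a,\psi_a)^{\otimes2}\ \text{ in channel }j_a,
\]
and zero elsewhere. As $\kappa\to0$, $\int_0^\infty\gamma_a\,d\sigma$ tends to the data $\Gamma$ of the $a$th path. Fix $\kappa$ so that
\begin{equation}\label{prof}
\Big|\sum_a\int_0^\infty\gamma_a\,d\sigma-\Gamma^*\Big|<\delta/2.
\end{equation}
The $\gamma_a$ are continuous. Choose $\sigma_1$ beyond which all $\gamma_a$ and $\psi_a$ vanish.

\emph{Step 2: martingales of deterministic modulus.} Let $p$ be a positive nondecreasing $C^1$ function on $[0,T]$. Each diffuse channel carries a complex martingale $\zeta$ with
\[
d\zeta=\chi\,dM^j,\qquad|\zeta|^2=p,\qquad\|\chi\|^2=p'.
\]
If the channel contains a Brownian motion $W_1$, take $\zeta=\sqrt p\,\exp(i\int\sqrt{p'/p}\,dW_1)$. Otherwise it contains an infinite L\'evy measure $\nu$. Choose a set $Y$ with $\sup p'/p<4\nu(Y)<\infty$, and define $\varphi(t)\in[0,\pi]$ by $\nu(Y)|e^{i\varphi}-1|^2=p'/p$. Let
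\[
d\zeta=\zeta(t-)(e^{i\varphi(t)}-1)\,\tilde N(dt,Y),\qquad\zeta(0)=\sqrt{p(0)}.
\]
The jumps of $\zeta$ are rotations. Between jumps, $|\zeta|^2$ has logarithmic derivative $2\nu(Y)(1-\cos\varphi)=p'/p$. So $\zeta$ has the required properties.

\emph{Step 3: superposition of scales.} Let $w_l=e^{\vartheta l}$ with $0<\vartheta<1$, and let $a=a(l)\in\{1,\dots,k\}$ be congruent to $l$ modulo $k$. By \eqref{spec}, for large $l$ the spectral subspace of $\Lambda^2$ for $[w_l,w_{l+1})$ has dimension at least two. Let $\iota_l$ be a real-linear isometry from $\mathbb C$ into it. Let $(\zeta_l,\chi_l)$ be given by Step 2 in channel $j_a$, with $p(t)=\rho_a(w_l(T-t))$. For large $l_1<l_2$ with $k$ dividing $l_2-l_1$, define
\[
X(t)=\sqrt{k\vartheta}\sum_{l_1\le l<l_2}\psi_a(w_l(T-t))\,\iota_l\zeta_l(t),\qquad
Z(t)=\sqrt{k\vartheta}\sum_{l_1\le l<l_2}z_a\,\iota_l\chi_l(t),
\]
where the $l$th term of $Z$ lies in channel $j_a$.

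We have $X(0)=0$ once $w_{l_1}T\ge\sigma_1$. The terms lie in orthogonal spectral subspaces. With $\ell=\vartheta(l_2-l_1)$, this gives $\Gamma(X(T))=\ell\sum_a\xi_a(\tau_a)^{\otimes2}$, which proves the second part of \eqref{cas1}.

On the $l$th subspace, $\Lambda^2=w_l(1+O(\vartheta))$. Writing $\sigma=w_l(T-t)$ in the $l$th term, we therefore have
\begin{equation}\label{sum}
(T-t)\Gamma(y(t),b(t))=k\vartheta\sum_{l_1\le l<l_2}\sigma\big(\gamma_a(\sigma)+O(\vartheta)|\gamma_a(\sigma)|\big),
\end{equation}
with a deterministic constant in the error term.

Extend the sum to all $l\in\mathbb Z$. Each residue class then gives a Riemann sum, of mesh $k\vartheta$, for the function $x\mapsto e^x\gamma_a(e^x)$. This function is continuous, is $O(e^x)$, and vanishes for large $x$. So these sums tend to $\int_0^\infty\gamma_a\,d\sigma$ as $\vartheta\to0$, uniformly in $t<T$. The same argument applied to $|\gamma_a|$ shows that the error terms total $O(\vartheta)$. Fix $\vartheta$ so that both errors together are below $\delta/4$.

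The added terms with $l\ge l_2$ vanish if $T-t\ge\sigma_1/w_{l_2}$. Since $\vartheta\sum_{l<l'}w_l\le w_{l'}$, those with $l<l_1$ total at most $Cw_{l_1}(T-t)$. Fix $\sigma_0\in(0,\sigma_1)$ with $C\sigma_0<\delta/4$, and put
\[
I=\{t:\ \sigma_1/w_{l_2}\le T-t\le\sigma_0/w_{l_1}\}.
\]
The first part of \eqref{cas1} now follows from \eqref{prof}. Also $\int_I(T-t)^{-1}dt=\ell-\log(\sigma_1/\sigma_0)$ for large $\ell$.

Finally, \eqref{sum} gives
\[
\|y\|^2+\|b\|^2\le C\min\{w_{l_2},(T-t)^{-1}\},
\]
and the left side vanishes for $T-t\ge\sigma_1/w_{l_1}$. Its integral off $I$ is thus at most $C\sigma_1+C\log(\sigma_1/\sigma_0)$, independently of $l_1$ and $l_2$. This proves \eqref{cas2}. It remains to take $l_1$ large, and then $l_2$ large.
\end{proof}

\subsection{Proof of the Three Claims}

{\bf Part A (Claim 3).} We first show that (a) is equivalent to
\begin{equation}\label{disj}
\cC\cap(\cK\times\cK_T)=\emptyset.
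\end{equation}
If (a) holds, the coercive pair is negative on $\cC$. It is nonnegative on $\cK\times\cK_T$ by claim 1 of Lemma~\ref{models}. So \eqref{disj} holds.

Conversely, under \eqref{disj} we can separate the compact convex set $\cC$ from the closed convex cone $\cK\times\cK_T$. This gives a pair $(c,c_T)$ that is at most $-\eps$ on $\cC$, with $c\ge0$ on $\cK$ and $c_T\ge0$ on $\cK_T$. The pair is coercive, and every member obeys it by claim 2 of Lemma~\ref{models}. Both \eqref{disj} and this pair depend only on the matrices in the list.

Now let the list be of Lipschitz type. Suppose that $\Gamma$ is positive semidefinite and that all forms \eqref{lip} are nonnegative at $\Gamma$. Write $\Gamma=\Gamma(a,b)$ with vectors in some $\R^N$, and define a linear map $\Psi$ by
\[
E^i(\Psi a'-Ba')=\frac{\ip{F^ia'}{F^ia}}{\|F^ia\|^2}\,E^i(b-Ba),\qquad i=1,\dots,k,
\]
reading the right side as zero if $F^ia=0$. Then $\Psi$ is a model and $\Psi a=b$. Thus $\cK$ is exactly the set of positive semidefinite tuples that satisfy the listed inequalities, and the same is true of $\cK_T$.

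So \eqref{disj} says that the image of $\cC$ under the finitely many listed forms misses the nonnegative orthant. By separation, this holds if and only if some nonnegative combination of these forms is negative on $\cC$.

\medskip\noindent
{\bf Part B (Claim 1).} Assume (a), and let $(\Phi,H)$ be a member. By (A1) and (A3), the system $((1-\alpha)\Phi^0+\alpha\Phi,\alpha H)$ is a member for each $\alpha\in[0,1]$. Its map $\cT_\alpha$ satisfies \eqref{stab} with a constant independent of $\alpha$.

The map $\cT_0$ is bijective by Lemma~\ref{reference}, and $\cT_1-\cT_0$ is Lipschitz. If $\cT_\alpha$ is bijective, the contraction principle shows that
\[
\cT_{\alpha'}=\cT_\alpha+(\alpha'-\alpha)(\cT_1-\cT_0)
\]
is bijective whenever $|\alpha'-\alpha|\,C\operatorname{Lip}(\cT_1-\cT_0)<1$. Finitely many steps reach $\alpha=1$. This proves (b), and (b) clearly implies (c).

\medskip\noindent
{\bf Part C (Claim 2).} Suppose that (a) fails, and fix any $T>0$. By Part A there is a point $(\Gamma^*,\Gamma_T^*)$ in $\cC\cap(\cK\times\cK_T)$.

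For each integer $i\ge2$, apply claim 3 of Lemma~\ref{models} with $\eps=1/i$. This gives a model $\Psi_i$, a terminal model $\Theta_i$, and a number $\delta_i\le1/4$. Apply Lemma~\ref{cascade} successively, with $\delta=\delta_i$, to obtain $(X^i,Z^i)$, $I_i$ and $\ell_i\ge i^2C_{\delta_i}$. By increasing $\lambda$ at each stage, we make the intervals $I_i$ disjoint. We also place the $X^i$ in mutually orthogonal spectral subspaces $\mathcal B_i$, each of dimension at least the size of $\Theta_i$.

By \eqref{cas1}, there are isometries $O_i(t,\omega)$ for $t\in I_i$, and isometries $\hat O_i(\omega)$ into $\mathcal B_i$, such that almost surely
\[
\|b^i-\Psi_i^{O_i}y^i\|^2<\frac1{i^2(T-t)},\qquad
\|V^i(T)-\hat O_i\Theta_i\hat O_i^*U^i(T)\|^2<\frac{\ell_i}{i^2}.
\]
The inequalities are strict, so we may take the first suitable element of a countable dense set of isometries. Then $O_i$ is predictable and $\hat O_i$ is $\mathcal F_T$-measurable. Define
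\[
\Phi=\Psi_i^{O_i}\ \text{ on }I_i,\qquad\Phi=\Phi^0\ \text{ off }\bigcup_iI_i,\qquad
H=\sum_i\hat O_i\Theta_i\hat O_i^*.
\]
The last sum is an orthogonal direct sum, so $(\Phi,H)$ is a linear member.

Off $I_i$ we use $\|b^i-\Phi y^i\|^2\le(1+L^2)(\|y^i\|^2+\|b^i\|^2)$. Then \eqref{cas2} gives
\[
\|\cT(X^i,Z^i)\|^2\le i^{-2}(2\ell_i+C_{\delta_i})+(1+L^2)C_{\delta_i}\le(4+L^2)\,i^{-2}\ell_i.
\]
On the other hand, \eqref{half}, \eqref{cas1} and \eqref{cas2} give
\[
\|(X^i,Z^i)\|_{\cU}^2\ge\tfrac14(\ell_i-C_{\delta_i})\ge\tfrac18\ell_i.
\]

So the bounded linear map $\cT$ is not bounded below on the closed subspace $\{U(0)=0\}$. By the open mapping theorem, it is not a bijection from this subspace onto the data $(0,g,f)$. Hence, for some $g$ and $f$, the affine member $(\Phi+f,H+g)$ with $G=0$ has no solution or more than one. Since $T$ was arbitrary, (c) fails. \hfill$\Box$

\section{Proofs of Theorem~\ref{thm2} and Theorem~\ref{thm3}}\label{proof2}

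\subsection{Proof of Theorem~\ref{thm2}}

For claim 1, join the reference system to the perturbed system by a segment. At parameter $\alpha$, the system is a member plus $\alpha\Psi$. Apply Lemma~\ref{apriori} with $e=\alpha\Delta\Psi_0$, and include the terms $\alpha\Delta\Psi_j$, $j\ge1$, in $f$. By \eqref{interp},
\[
\cN\le C\|\Delta\cT_\alpha\|+CKT^{\eta/2}\cN.
\]
Choose $T_0$ with $CKT_0^{\eta/2}\le1/2$. For $T\le T_0$, an estimate of the form \eqref{stab} then holds uniformly in $\alpha$, and the continuation of Part B applies.

For claim 2, use the segment from the reference system to $(\Phi,H)$, now in $\cU_s$. By claim 3 of Theorem~\ref{thm1}, statement (a) and the constant in \eqref{stab} do not change when $\mathcal V_s$ replaces $\cH$. Treating the remainder as data gives
\[
\|\Delta(X,Z)\|_{\cU_s}\le C\big(\|\Delta\cT_\alpha\|_s+2\delta\|\Delta(X,Z)\|_{\cU_s}+2K_s\|\Delta(X,Z)\|_{\cU}\big).
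\]
Take $\delta=1/(4C)$. The estimate already known in $\cU$ bounds the last term by a multiple of $\|\Delta\cT_\alpha\|\le\|\Delta\cT_\alpha\|_s$, uniformly in $\alpha$. Continuation now gives a solution in $\cU_s$. By uniqueness in $\cU$, it is the given solution. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm3}}

Both lists are admissible and of Lipschitz type. Let $\hat\cC$ be the closed convex cone generated by $\cC$. By Part A, (a) fails if and only if some nonzero element of $\hat\cC$ satisfies the listed inequalities.

Represent an element of $\hat\cC$ as the Gram data of vectors $(y,b)$ and $(u_T,v_T)$. Its \emph{sizes} are the norms $u,v$ of the forward and backward parts of $y_0$, and the norms $z_j$ of $y_j$, $j\ge1$. Its \emph{deviations} are the norms of the forward and backward parts of $(b-\Phi^0y)_j$, $0\le j\le J$. By (A2) and \eqref{half}, an element that satisfies the list is nonzero exactly when one of its sizes is nonzero.

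We claim that $\hat\cC$ contains an element with $v_T=0$, sizes $(u,v,z_j)$, and deviations at most $(e_j,\bar e_j)$, if and only if
\begin{equation}\label{range}
2u^2\le2ue_0+\sum_{j\ge1}e_j^2,\qquad2v^2+\sum_{j\ge1}(z_j-\bar e_j)_+^2\le2v\bar e_0.
\end{equation}

For necessity, note that every path $\xi=(\xi_1,\xi_2)$ in $\R^r\times\R^q$ satisfies
\begin{align*}
2\int|\xi_1|^2+|\xi_1(\tau)|^2&=|\xi_1(0)|^2+2\int\ip{\xi_1}{\xi_1'+\xi_1},\\
2\int|\xi_2|^2+|\xi_2(0)|^2&=|\xi_2(\tau)|^2-2\int\ip{\xi_2}{\xi_2'-\xi_2}.
\end{align*}
These identities are linear in the Gram data, so they extend to $\hat\cC$. The backward part of $b_j$ has norm at least $z_j-\bar e_j$. Hence the Cauchy--Schwarz inequality gives \eqref{range}.

For sufficiency, fix unit vectors $\mathbf u\in\R^r\times\{0\}$ and $\mathbf v\in\{0\}\times\R^q$. Suppose first that $u,v>0$, and put
\[
a=(1-e_0/u)_+,\qquad w_j=(z_j-\bar e_j)_+,\qquad\bar a=\frac1{2v^2}\sum_jw_j^2.
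\]
By \eqref{range}, there are $g_j\in[0,e_j]$ with $\sum_jg_j^2=2au^2$. Add the Gram data of the test paths
\[
(j,\,0,\,g_je^{-a\theta}\mathbf u),\qquad(j,\,z_j\Pi\mathbf v,\,w_je^{-\bar a\theta}\mathbf v),\qquad1\le j\le J,
\]
and let $\tau\to\infty$. If $a,\bar a>0$, the limit has the required sizes and zero terminal data. Its deviations are
\[
(1-a)u\le e_0,\qquad g_j\le e_j,\qquad(1+\bar a)v\le\bar e_0,\qquad z_j-w_j\le\bar e_j.
\]
If $a=0$, then all $g_j$ vanish. In that case we add the path $(1,0,\sqrt{2\kappa}\,u\,e^{-\kappa\theta}\mathbf u)$ and let $\kappa\to0$ after $\tau\to\infty$. The case $\bar a=0$ is treated in the same way. If $u=0$, we omit the forward paths. If $v=0$, then all $w_j$ vanish, and the paths $(j,z_j\Pi\mathbf v,0)$ suffice. This proves the claim.

For $J=2$, taking the bounds $(e_j,\bar e_j)$ to be the six numbers $\ell_i(\varrho)$ turns \eqref{range} into \eqref{expl}. This proves claim 1.

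For claim 2, write $z=z_1$. Statement (a) fails if and only if \eqref{range} has a solution with $(u,v,z)\ne0$ and
\[
\mathcal D:=e_0^2+e_1^2+\bar e_0^2+\bar e_1^2-K^2(u^2+v^2+z^2)\le0.
\]
If $K\ge1$, take $u=e_0=1$ and all other variables zero.

Let $K<1$ and $\mu=\sqrt{1-K^2}$. The first inequality in \eqref{range} gives $e_0^2+e_1^2\ge u^2$. If $v=0$, the second gives $\bar e_1\ge z$, so $\mathcal D>0$. If $v>0$, put $w=(z-\bar e_1)_+$. Then $\bar e_0\ge v+w^2/(2v)$ and $\bar e_1\ge z-w\ge0$. Minimizing over $z$, and then over $v$, gives
\[
\mathcal D\ge\mu^2v^2+\frac{w^4}{4v^2}+w^2-\frac{K^2}{\mu^2}w^2
\ge\frac{(1+\mu)(\mu^2+\mu-1)}{\mu^2}\,w^2.
\]
The middle expression is positive when $w=0$. Equality holds throughout for
\[
u=e_0=e_1=0,\quad w=1,\quad z=\mu^{-2},\quad v^2=\frac1{2\mu},\quad\bar e_0=v+\frac1{2v},\quad\bar e_1=z-1.
\]
Therefore (a) holds if and only if $\mu^2+\mu>1$, that is, $K^2<(\sqrt5-1)/2$. \hfill$\Box$

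\end{document}
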